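# How Noise Matters: Optimal Linear Probing Guarantees for Denoising Masked Autoencoders with Arbitrary Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAE) are trained to reconstruct pixels, but their sharpest graph-based downstream guarantees concern a matrix factorization surrogate. These guarantees have order $\alpha/\lambda_{k+1}$, where $\alpha$ is the label error caused by masking and $\lambda_{k+1}$ is a spectral gap of the mask graph. We prove a stronger bound for a pixel reconstruction loss with an unrestricted nonlinear decoder. In this loss, the decoder receives a noisy code and a noisy copy of its target, and the uniformity regularizer also pairs each sample with itself. Every local minimizer has linear probing error $O(\alpha/\Gamma)$, where $\Gamma\ge\lambda_{k+1}$ is a gap that rare images cannot destroy. No Lipschitz or invertibility assumption is needed, and the bound extends to approximate minimizers. We give a matching worst-case lower bound, and a distribution on which our error is $O(\alpha)$ while every factorization minimizer is near chance. We also show that the plain uniformity-promoting MAE loss admits no such guarantee.

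## 1 Introduction

A masked autoencoder [6] encodes a small random part of an image and is trained to reconstruct the rest. A linear classifier on the resulting features often predicts the class well, although the decoder is nonlinear and no labels are used.

The paper *How Mask Matters* [1] studies this through a directed graph on masked views. Its main result, Theorem 4.4, states that a $k$-dimensional minimizer of a uniformity-promoting MAE (U-MAE) loss has downstream error

$$\zeta\le O\big(L\sqrt{2\alpha}/\lambda_{k+1}\big)+2\varepsilon. \tag{1}$$

Here $L$ is a Lipschitz constant of the decoder and $\varepsilon$ is the error of an assumed pseudo-inverse. The argument bounds the loss from above by a matrix factorization objective. For minimizers of that objective, the sharper rate $O(\alpha/\lambda_{k+1})$ is known [4, 5].

Two difficulties remain. First, a loss and an upper bound on it need not have the same minimizers, and a nonlinear decoder has no evident reason to make labels linearly readable. Second, $k$ isolated images of arbitrarily small probability force $\lambda_{k+1}=0$, and the factorization can spend all its dimensions on them. We address both difficulties.

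- We introduce a denoising U-MAE (DU-MAE) loss, whose reconstruction term is a squared pixel error. **All its local minimizers have error $O(\alpha/\Gamma)$ with $\Gamma\ge\lambda_{k+1}$** (Theorem 4.2). The quantities $L$ and $\varepsilon$ disappear, and an excess-loss term replaces the realizability assumption of [1].
- The error is $O(\alpha/\lambda+\eta)$ whenever *some* part of the data of weight $1-\eta$ has gap $\lambda$ at index $\lfloor k/2\rfloor+1$ (Corollary 4.3). Factorization minimizers do not have this property (Proposition 5.2).
- The rate is optimal in the worst case (Proposition 5.3). Some change to the U-MAE loss used in practice is necessary for any bound of this kind (Proposition 5.1).

## 2 Related work

**Self-Supervised Learning.** Our decoder follows DiffMAE [7], which denoises masked patches, and SODA [8], which conditions a denoiser on a compact code from another view. The relation between denoising error and entropy is due to Guo, Shamai and Verdú [9], and was applied to diffusion models in [10].

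**The Theory of Self-Supervised Learning.** HaoChen et al. [4] introduced the augmentation graph and the spectral contrastive loss. The closest bound to ours is Theorem 3.3 of [5], whose population term is $O(\alpha/\lambda_{k+1})$ for asymmetric factorization.

Local approximations of mutual information are known to lead to singular functions [11]. Small information alone does not justify such an approximation [12], so we use exact derivative formulas for Gaussian channels [13, 14]. Our second-order argument is in the spirit of the analysis of linear autoencoders in [15]. Regularization against localized eigenvectors is familiar in spectral clustering [16, 17], and [16] learns a diagonal regularizer for this purpose.

**Understanding MAE.** The published version [2] of [1] replaces (1) by a bound of the form $c_1L\,\mathcal L_{\text{U-MAE}}+c_2\alpha+c_3L\varepsilon+c_4$, assuming a bi-Lipschitz decoder. It also uses the squared inner product regularizer that we adopt. The journal version [3] extends this framework to other masked pretraining methods. Our bound has no additive constant and uses neither decoder assumption.

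## 3 Masked Denoising as Implicit Alignment

### 3.1 Problem Formulation

An image $\bar x$ has $n$ patches and a label $y(\bar x)\in[c]$. The image distribution has finite support, whose size enters none of our bounds. Fix a mask ratio $\rho\in[1/2,1)$ such that $n_1=(1-\rho)n$ and $n_2=\rho n$ are integers. We write $|\cdot|$ for the Euclidean norm and measure information in nats.

#### 3.1.1 Pretraining

A view is a set of positions together with the patches at those positions. Let $x_1,x_2$ be the views of $\bar x$ on independent uniformly random position sets $m_1,m_2$ of sizes $n_1,n_2$. This is the law that defines the graph in [1, Eq. (10)]. Complementary masks are treated in Section 4.2.

Let $\mu$ be the law of $x_1$, let $\mathcal X$ be its support, and let $w$ be the pixel vector of $x_2$. An encoder is any map $f:\mathcal X\to\mathbb R^k$. During pretraining, the decoder receives the code

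$$z=f(x_1)+\xi$$

and a noisy copy $\sqrt\tau\,w+\xi'$ of the target. Here $\xi,\xi'$ are standard Gaussian vectors, independent of each other and of the data. A decoder is any measurable map $g$, and

$$\mathcal L_{\rm rec}(f,g)=\int_0^\infty \mathbb E\,\big|g(z,m_2,\tau,\sqrt\tau\,w+\xi')-w\big|^2\,d\tau. \tag{2}$$

At $\tau=0$, the decoder predicts pixels from the code and positions alone, as in MAE.

#### 3.1.2 Linear Evaluation

No noise is added downstream. We represent an image by its mask-averaged feature $\bar f(\bar x)=\mathbb E[f(x_1)\mid\bar x]$ and define

$$\zeta(f)=\min_{A,b}\ \Pr\Big[\arg\max_l\,(A\bar f(\bar x)+b)_l\ne y(\bar x)\Big].$$

Ties go to the smallest index. Our upper bounds also hold for a probe applied to a single view $f(x_1)$.

### 3.2 The Reconstruction Loss Contains an Implicit Alignment Loss

For a scalar or vector function $h$ on $\mathcal X$, define the alignment energy

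$$\mathcal E(h)=\mathbb E\big|h(x_1)-\mathbb E[h(x_1)\mid x_2]\big|^2=\tfrac12\mathbb E|h(x_1)-h(x_1^+)|^2,$$

where $x_1,x_1^+$ are conditionally independent copies given $x_2$. We use the integrated form of the I-MMSE identity.

**Lemma 3.1** ([9]). *Every finitely supported random vector $w$ satisfies*
$$\int_0^\infty\mathbb E\big|w-\mathbb E[w\mid\sqrt\tau\,w+\xi']\big|^2d\tau=2H(w).$$

This yields a two-sided counterpart of the alignment bound in [1, Theorem 3.4].

**Theorem 3.2.** *For every encoder,*
$$\min_g\mathcal L_{\rm rec}(f,g)=2H(w\mid m_2)+2I(z;x_1\mid x_2)-2I(z;x_1).$$
*If $|f|\le1$ everywhere, then $\mathcal E(f)/3\le 2I(z;x_1\mid x_2)\le\mathcal E(f)$.*

Thus reconstruction aligns views that share a target, while rewarding an informative code. The noise $\xi$ is what makes geometry matter: without it, all injective encoders reconstruct equally well.

**The Denoising U-MAE Loss.** For $B>0$ and an independent view $x_1^-\sim\mu$, define

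$$\mathcal L(f,g)=\mathcal L_{\rm rec}(f,g)+B\,\mathbb E\big(f(x_1)^\top f(x_1^-)\big)^2+\mathbb E|f(x_1)|^4. \tag{3}$$

For integer $B$, the regularizer compares a view with $B$ negatives and with itself. By a *local minimizer* we mean a local minimizer of $f\mapsto\min_g\mathcal L(f,g)$ over all encoders. This function is continuous and coercive, so minimizers exist.

## 4 Generalization Theory

### 4.1 Spectral Formulation

**The Mask Graph.** Give the edge $(x_1,x_2)$ its joint probability as weight, and let $\bar A$ be the degree-normalized adjacency matrix. Define a self-adjoint operator $\Delta$ on $L^2(\mu)$ by $\langle h,\Delta h\rangle=\mathcal E(h)$. Its eigenvalues are

$$0=\lambda_1\le\lambda_2\le\dots\le1,\qquad \lambda_j=1-\sigma_j(\bar A)^2.$$

The bipartite Laplacian has eigenvalues $1-\sigma_j\in[\lambda_j/2,\lambda_j]$, so the choice between these conventions affects only constants. An eigenvalue whose index exceeds $|\mathcal X|$ is taken to be $1$.

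**A Robust Gap.** A function $V\ge0$ on $\mathcal X$ acts on $L^2(\mu)$ by multiplication. Adding it to $\Delta$ raises the energy of functions concentrated where $V$ is large. On a rare set this costs little in $\mathbb EV$. Define

$$\Gamma=\min\Big\{1,\ \max\Big\{\lambda_{k+1},\ \sup_{V\ge0,\ \mathbb EV\le k/B}\lambda_{\lfloor k/2\rfloor+1}(\Delta+V)\Big\}\Big\}, \tag{4}$$

where $\lambda_j(\cdot)$ is the $j$-th smallest eigenvalue. We always have $\Gamma\ge\lambda_{k+1}$, and a constant $V$ shows that $\Gamma>0$.

We keep one of the four assumptions behind (1).

**Assumption 4.1** (Recoverable labels). *Some classifier $\hat y$ satisfies $\Pr[\hat y(x_1)\ne y(\bar x)]\le\alpha$.*

**Theorem 4.2** (Main theorem). *There is an absolute constant $C$ such that, under Assumption 4.1, the following hold for all $k\ge1$ and $B>0$.*

*(a) Every local minimizer $f$ of the DU-MAE loss satisfies $|f|\le1$ everywhere, and*
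$$\zeta(f)\le C\,\frac{\alpha+k/B}{\Gamma}.$$

*(b) Every pair $(f,g)$ with $|f|\le1$ and $\mathcal L(f,g)\le\inf\mathcal L+\delta$ satisfies*
$$\zeta(f)\le C\,\frac{\alpha+k/B+B\delta}{\Gamma}.$$

*In particular, if $\alpha>0$ and $B=k/\alpha$, every local minimizer has $\zeta(f)\le2C\alpha/\Gamma$.*

The constant does not depend on the number of patches, the number of classes, the mask ratio or the pixel scale. Any $B\ge k/\alpha$ gives $O(\alpha/\lambda_{k+1})$. Part (b) covers restricted architectures and imperfect training through the excess population loss $\delta$. It requires no separation between consecutive eigenvalues.

The proof is in Appendix A. At a stationary point, the features are eigenfunctions of an operator that itself depends on $f$. A maximum principle lets us compare this operator with $\Delta$. The second-order condition then shows that every function of low energy lies close to the feature span.

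The next corollary gives a concrete form of the gain over $\lambda_{k+1}$.

**Corollary 4.3.** *Let the image distribution $P$ satisfy Assumption 4.1 with $\alpha>0$, and take $B=k/\alpha$. Suppose $P=(1-\eta)P_0+\eta P'$, where $P'$ is arbitrary and the mask graph of $P_0$ has $\lambda_{\lfloor k/2\rfloor+1}\ge\lambda>0$. Then every local minimizer satisfies*
$$\zeta(f)\le2C\,(\alpha/\lambda+\eta).$$

Training uses neither $\eta$ nor $\lambda$, so this holds for all such decompositions at once.

### 4.2 Other Masks and Losses

**Complementary Masks.** Suppose $m_2$ is the complement of $m_1=m$, and the negative in (3) uses the same mask $m$. Let $\Gamma_m$ be the gap (4) of the graph conditional on $m$. Let $\alpha_m$ be the sum of the Bayes label errors of the two views given $m$. Assumption 4.1 gives $\mathbb E_m\alpha_m\le2\alpha$.

**Corollary 4.4.** *In this setting, for every local minimizer and every mask $m$, some affine classifier on $f(\bar x[m])$ has error at most $C(\alpha_m+k/B)/\Gamma_m$.*

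**Likelihood and Alignment Losses.** The robust gap comes from the regularizer, and it is also available without a denoising decoder.

**Corollary 4.5.** *Theorem 4.2 remains true if $\mathcal L_{\rm rec}$ is replaced by either of the following:*

1. *the loss $-2\,\mathbb E\log g(w\mid z,m_2)$, where $g$ is any conditional distribution;*
2. *the noiseless loss $-2\,\mathbb E[(f(x_1)-\mathbb Ef)^\top g(x_2)]+\mathbb E|g(x_2)|^2$, where $g$ is any second encoder.*

## 5 Separations and Tightness

We test each aspect of Theorem 4.2 on an explicit image distribution. The first example concerns the loss trained in practice [1, Eq. (9)]. That loss is plain reconstruction with complementary masks, plus a positive multiple of $-\mathbb E|f(x_1)-f(x_1^-)|^2$. We take unit-norm features, so that it is bounded below.

**Proposition 5.1** (The loss must change). *Let $n_1\ge2$ and $k=2$. There is a distribution with $\alpha=0$ and $\lambda_3\ge1/2$ on which this loss has a global minimizer with $\zeta=1/2$. Its decoder is Lipschitz and has an exact pseudo-inverse. The same holds with the squared inner product regularizer of [2].*

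The second example shows that no sharper analysis of the factorization objective could give our bound.

**Proposition 5.2** (Separation from factorization). *Let $k\ge4$ and $\alpha=1/\binom n{n_1}$. There is a distribution satisfying Assumption 4.1 on which:*

- *every minimizer of $\|\bar A-U_1U_2^\top\|_F^2$ over $k$-column matrices gives an encoder $f(x)=(U_1)_x/\sqrt{\mu(x)}$ with $\zeta(f)\ge(1-\alpha)/2$;*
- *every local minimizer of DU-MAE with $B=k/\alpha$ has $\zeta(f)\le4C\alpha$.*

The last example applies to every method that does not see labels.

**Proposition 5.3** (Optimal rate). *Let $k\ge1$, $\alpha>0$, $1\le\ell\le n_2$ and $q=\binom{n-\ell}{n_1}/\binom n{n_1}$. There is an image distribution with $\lambda_2\ge q$ and the following property. For every map from images to $\mathbb R^k$, some binary labeling satisfies Assumption 4.1 and forces every affine classifier to have error at least*
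$$\tfrac14\min\{1,\alpha/q\}\ \ge\ \tfrac14\min\{1,\alpha/\Gamma\}.$$

Since $q\to\rho^\ell$ as $n\to\infty$, this covers all scales of the gap at any fixed mask ratio.

## 6 Conclusion

A pixel denoising loss with an unrestricted decoder attains linear probing error $O(\alpha/\Gamma)$ at every local minimizer. Up to a constant, this bound is never worse than the known spectral rate, and it can be arbitrarily better.

The result concerns the modified loss (3), at the population level and in function space. The code is deliberately weak relative to its training noise, since $\mathbb E|f|^2\le k/B$ at a minimizer. We have not optimized constants or run experiments.

## References

[1] Anonymous. How mask matters: Towards theoretical understandings of masked autoencoders. NeurIPS 2022 submission.

[2] Q. Zhang, Y. Wang, Y. Wang. Published version of [1]. *NeurIPS*, 2022. arXiv:2210.08344.

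[3] Q. Zhang, R. Zhou, Y. Wang, Y. Wang. A theoretical framework for masked pretraining (MPT). *JMLR* 27, 2026. arXiv:2609.06460.

[4] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[5] Q. Zhang, Y. Wang, Y. Wang. On the generalization of multi-modal contrastive learning. *ICML*, 2023.

[6] K. He et al. Masked autoencoders are scalable vision learners. *CVPR*, 2022.

[7] C. Wei et al. Diffusion models as masked autoencoders. *ICCV*, 2023.

[8] D. A. Hudson et al. SODA: Bottleneck diffusion models for representation learning. *CVPR*, 2024.

[9] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[10] X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. *ICLR*, 2023.

[11] S.-L. Huang, A. Makur, G. W. Wornell, L. Zheng. On universal features for high-dimensional learning and inference. arXiv:1911.09105.

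[12] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

[13] D. P. Palomar, S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2006.

[14] M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[15] P. Baldi, K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

[16] P. Zhang. Robust spectral detection of global structures in the data by learning a regularization. *NeurIPS*, 2016.

[17] Y. Zhang, K. Rohe. Understanding regularized spectral clustering via graph conductance. *NeurIPS*, 2018.

## A Proofs

Inner products and norms $\|\cdot\|$ of functions are those of $L^2(\mu)$. Operators act coordinatewise on vector functions. We write $\Pi$ for the projection onto constants and $\Sigma=\mathbb E ff^\top$. For a given encoder, define

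$$Rh=\mathbb E\big[\mathbb E[h\mid z]\,\big|\,x_1\big],\qquad Sh=\mathbb E\big[\mathbb E[h\mid z,x_2]\,\big|\,x_1\big].$$

Both are self-adjoint averaging operators. Their quadratic forms are $\mathbb E(\mathbb E[h\mid z])^2$ and $\mathbb E(\mathbb E[h\mid z,x_2])^2$, so

$$\Pi\preceq R\preceq S\preceq\mathrm{Id}.$$

### A.1 The Gaussian channel

The following formulas are special cases of [13, 14]. We include a derivation.

**Lemma A.1.** *Let $x$ be finitely supported, $z=f(x)+\xi$, and $F(f)=I(z;x)$. The derivative of $F$ in direction $v$ is $\mathbb E[(f-\mathbb E[f\mid z])^\top v]$. For scalar $h$, its second derivative in direction $he_i$ is*
$$\mathbb E\big[\operatorname{Var}(h\mid z)\,(1-\operatorname{Var}(f_i\mid z))-\operatorname{Cov}(h,f_i\mid z)^2\big].$$

*Proof.* Up to a constant, $F=-\int p\log p$, where $p$ is the density of $z$. This is a finite Gaussian mixture, so $F$ is smooth, and we may differentiate under the integral and integrate by parts.

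A dot denotes the derivative in direction $v$. We have $\dot p=-\operatorname{div}(p\,\mathbb E[v\mid z])$ and $\nabla\log p=\mathbb E[f\mid z]-z$. Hence $\dot F=\mathbb E[v^\top(z-\mathbb E[f\mid z])]$. This is the first claim, because $\mathbb E[v^\top\xi]=0$.

For $v=he_i$, put
$$a=\mathbb E[h\mid z],\qquad u=-\partial_i\log p,\qquad \sigma=\operatorname{Var}(f_i\mid z),\qquad \chi=\operatorname{Cov}(h,f_i\mid z).$$
Then $\partial_ia=\chi$ and $\partial_iu=1-\sigma$. Also $\dot p/p=au-\chi$ and $\ddot p=\partial_i^2(p\,\mathbb E[h^2\mid z])$. Therefore
$$\ddot F=-\int\ddot p\log p-\int\dot p^2/p=\mathbb E[h^2(1-\sigma)]-\mathbb E(au-\chi)^2.$$
Integration by parts gives $\mathbb E[a^2u^2]=\mathbb E[\partial_i(a^2u)]=\mathbb E[2a\chi u+a^2(1-\sigma)]$. Substituting proves the second claim. ∎

**Lemma A.2.** *Suppose $|f|\le1$.*

1. *$\Delta/3\preceq\mathrm{Id}-S\preceq\Delta$.*
2. *If a vector function $h$ has $|h|\le1$, then $\langle h-\mathbb Eh,R(h-\mathbb Eh)\rangle\le\|f\|^2$.*
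3. *If $\|f\|^2\le1/100$, then $\mathbb E[\operatorname{Var}(h\mid z)\operatorname{Var}(f_i\mid z)]\le4\|h\|^2\|f_i\|^2$ for every scalar $h$.*

*Proof.* Let $\gamma$ be the standard Gaussian density and $\gamma_x(z)=\gamma(z-f(x))$.

(1) The quadratic form of $\mathrm{Id}-S$ is $\mathbb E\operatorname{Var}(h\mid z,x_2)$, which is at most $\mathcal E(h)$. For the lower bound, condition on $x_2$. Let $\pi$ be the conditional law of $x_1$, and $p$ the conditional density of $z$. The expected posterior variance is
$$\tfrac12\sum_{x,x'}\pi(x)\pi(x')(h(x)-h(x'))^2\int\frac{\gamma_x\gamma_{x'}}p.$$
By Cauchy–Schwarz,
$$\int\frac{\gamma_x\gamma_{x'}}p\ge\Big(\int\sqrt{\gamma_x\gamma_{x'}}\Big)^2=e^{-|f(x)-f(x')|^2/4}\ge\tfrac13.$$
Now average over $x_2$.

(2) By Pinsker's inequality, $\mathbb E|\mathbb E[h\mid z]-\mathbb Eh|^2\le2I(z;x_1)$. Moreover $I(z;x_1)\le\mathbb E\,\mathrm{KL}(\gamma_{x_1}\|\gamma)=\|f\|^2/2$.

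(3) Let $p$ now be the unconditional density of $z$, and let $a=\mathbb Ef$, so $|a|\le1/10$. Jensen's inequality gives $p(z)\ge\gamma(z)\exp(a^\top z-\|f\|^2/2)$. Hence
$$\int\frac{\gamma_x\gamma_{x'}}p\le\exp\Big(f(x)^\top f(x')-a^\top(f(x)+f(x'))+\tfrac12|a|^2+\tfrac12\|f\|^2\Big)\le e^{1.21}<4.$$
The expectation in (3) is at most $\sum_{x,x'}\mu(x)\mu(x')h(x)^2f_i(x')^2\int\gamma_x\gamma_{x'}/p$, which proves the claim. ∎

### A.2 Proof of Theorem 3.2

The optimal decoder is the conditional mean. Applying Lemma 3.1 conditionally on $(z,m_2)$ gives $\min_g\mathcal L_{\rm rec}=2H(w\mid z,m_2)$.

Since $m_2$ is independent of $z$, we have $H(w\mid z,m_2)=H(w\mid m_2)-I(z;x_2)$. Since $z$ and $x_2$ are independent given $x_1$, we have $I(z;x_2)=I(z;x_1)-I(z;x_1\mid x_2)$. This proves the identity.

Next consider the encoders $uf$ for $0\le u\le1$. By Lemma A.1, applied conditionally on $x_2$, and Lemma A.2(1), the derivative of $I(z;x_1\mid x_2)$ in $u$ lies in $[u\,\mathcal E(f)/3,\ u\,\mathcal E(f)]$. Integrate over $u$. ∎

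### A.3 Approximate second-order stationary points

By Theorem 3.2, $\frac12\min_g\mathcal L(f,g)$ differs by a constant from
$$J(f)=I(z;x_1\mid x_2)-I(z;x_1)+\tfrac12\mathbb E|f|^4+\tfrac B2\|\Sigma\|_F^2.$$
Define
$$G=(\mathrm{Id}-S)+R+2|f|^2,$$
where the last term acts by multiplication. All three summands are positive semidefinite. Lemma A.1 gives the gradient in $L^2(\mu)$:

$$\nabla J(f)=(R-S)f+2|f|^2f+2B\Sigma f=Gf-f+2B\Sigma f. \tag{5}$$

Write $t=k/B$.

**Proposition A.3.** *Suppose that*
$$|f|\le1,\qquad t\le\frac{\Gamma}{1600},\qquad \beta:=\sqrt B\,\|\nabla J(f)\|\le\frac\Gamma{400},\qquad \nabla^2J(f)\succeq-\frac\Gamma{200}\mathrm{Id}.$$
*Then for every $h:\mathcal X\to\mathbb R^c$ with $|h|\le1$ there is a matrix $A$ with $\|A\|_F\le2\sqrt B$ and*
$$\|h-\mathbb Eh-Af\|^2\le C_0\Big(\frac{\mathcal E(h)+t}\Gamma+\frac{\beta^2}{\Gamma^2}\Big),$$
*where $C_0$ is an absolute constant.*

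*Proof.* Rotating the features changes neither $J$ nor $G$. We may therefore assume $\Sigma=\operatorname{diag}(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k$. Put $\theta_i=1-2Bs_i$ and $d=\nabla J(f)$. Equation (5) becomes

$$Gf_i=\theta_if_i+d_i. \tag{6}$$

Write $\phi_i=f_i/\sqrt{s_i}$ whenever $s_i>0$. These functions are orthonormal.

*Step 1: the features have small mean square.* Equation (6) and $G\succeq0$ give $0\le\theta_is_i+\sqrt{s_i}\,\|d_i\|$. If $s_i>1/B$, then $\theta_i<-1$, and so $\sqrt{s_i}<\|d_i\|<1/\sqrt B$. This is a contradiction. Thus all $s_i\le1/B$, and $\|f\|^2\le t$.

*Step 2: $\theta_k\ge\Gamma/40$.* We may assume $\theta_k\le1/2$, so that all $s_i\ge1/(4B)$. Put $\kappa=\theta_k+2\beta$. By (6), every unit function $u$ in the span of $\phi_1,\dots,\phi_k$ satisfies

$$\langle u,Gu\rangle\le\kappa. \tag{7}$$

Lemma A.2(1) gives $G\succeq(\Delta+\Pi)/3$. The eigenvalues of $\Delta+\Pi$ are $\lambda_2,\dots,\lambda_{|\mathcal X|},1$. By the Courant–Fischer theorem, $\kappa\ge\lambda_{k+1}/3$.

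For the other term in (4), sum (7) over the coordinates of $\phi=(\phi_1,\dots,\phi_k)$. Using $|f|^2\ge|\phi|^2/(4B)$, we obtain
$$\mathcal E(\phi)\le3k\kappa,\qquad\mathbb E|\phi|^4\le2Bk\kappa.$$
In particular $\kappa>0$. Let $\psi(x)$ be the projection of $\phi(x)$ onto the centered ball of radius $a=\sqrt{8B\kappa}$. This projection is 1-Lipschitz, so $\mathcal E(\psi)\le3k\kappa$. Since $(|\phi|-a)_+\le|\phi|^2/(4a)$, we also have $\|\phi-\psi\|^2\le k/64$.

For any $V\ge0$ with $\mathbb EV\le k/B$, it follows that
$$\langle\psi,(\Delta+V)\psi\rangle\le3k\kappa+a^2k/B=11k\kappa.$$
Let $Q$ project onto the orthogonal complement of the lowest $\lfloor k/2\rfloor$ eigenfunctions of $\Delta+V$. Orthonormality of the $\phi_i$ gives $\|Q\phi\|^2\ge k/2$. Hence
$$\|Q\psi\|^2\ge k\,(1/\sqrt2-1/8)^2\ge k/3.$$
Therefore $\lambda_{\lfloor k/2\rfloor+1}(\Delta+V)\le33\kappa$. We conclude that $\kappa\ge\Gamma/33$, and so $\theta_k\ge\Gamma/33-\Gamma/200\ge\Gamma/40$.

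*Step 3: the second-order condition.* Take a scalar function $r$ and put $b=\mathbb E[rf]\in\mathbb R^k$. We bound the second derivative of $J$ in direction $re_k$, term by term.

- By Lemma A.1, the conditional information contributes at most $\langle r,(\mathrm{Id}-S)r\rangle$.
- By Lemma A.1, Cauchy–Schwarz for the covariance, and Lemma A.2(3), the term $-I(z;x_1)$ contributes at most $-\langle r,(\mathrm{Id}-R)r\rangle+8s_k\|r\|^2$.
- The quartic term contributes $\mathbb E[(2|f|^2+4f_k^2)r^2]$.
- The last term contributes $2B(s_k\|r\|^2+|b|^2+b_k^2)$.

Since $4\mathbb E[f_k^2r^2]\le2\langle r,Gr\rangle$, the total is at most
$$3\langle r,Gr\rangle-(\theta_k-8s_k)\|r\|^2+4B|b|^2.$$
We have $8s_k\le8t\le\Gamma/200$. Step 2 and the Hessian hypothesis now give

$$3\langle r,Gr\rangle+4B|b|^2\ge\frac{3\Gamma}{200}\|r\|^2. \tag{8}$$

*Step 4: a gap outside the large features.* Let $\mathcal I=\{i:s_i\ge1/(4B)\}$, and suppose $r\perp f_i$ for all $i\in\mathcal I$. For $i\notin\mathcal I$ we have $\theta_i>1/2$, so (6) yields
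$$b_i^2\le8\langle Gr,f_i\rangle^2+8\|r\|^2\|d_i\|^2.$$
Since $0\preceq G\preceq3\,\mathrm{Id}$, Bessel's inequality gives
$$\sum_{i\notin\mathcal I}\langle Gr,f_i\rangle^2\le\frac{\|Gr\|^2}{4B}\le\frac{3\langle r,Gr\rangle}{4B}.$$
Thus $B|b|^2\le6\langle r,Gr\rangle+8\beta^2\|r\|^2$. Substituting in (8),

$$\langle r,Gr\rangle\ge\frac1{27}\Big(\frac{3\Gamma}{200}-32\beta^2\Big)\|r\|^2\ge\frac\Gamma{2000}\|r\|^2. \tag{9}$$

*Step 5: approximation.* Let $u$ be a coordinate of $h-\mathbb Eh$. Write $u=u_0+r$, where $u_0=\sum_{i\in\mathcal I}\langle u,\phi_i\rangle\phi_i$. By (6), $|\langle r,Gu_0\rangle|\le2\beta\|r\|\|u\|$. Together with (9), this gives
$$\langle u,Gu\rangle\ge\frac\Gamma{2000}\|r\|^2-4\beta\|r\|\|u\|\ge\frac\Gamma{4000}\|r\|^2-\frac{16000\,\beta^2}\Gamma\|u\|^2.$$
Sum over the coordinates. We have $\|h-\mathbb Eh\|^2\le1$ and $|h-\mathbb Eh|\le2$. By Lemma A.2(1, 2) and Step 1,
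$$\langle h-\mathbb Eh,\,G(h-\mathbb Eh)\rangle\le\mathcal E(h)+t+8t.$$
This proves the error bound, with $Af$ the vector of projections $u_0$. The nonzero entries of $A$ are $\langle u,\phi_i\rangle/\sqrt{s_i}$ with $i\in\mathcal I$, so $\|A\|_F^2\le4B$. ∎

### A.4 Proof of Theorem 4.2

We may assume $t\le\Gamma/1600$, and in part (b) also $B\delta\le\Gamma/800$. Otherwise the claimed error bound exceeds $1$ for $C\ge1600$.

**From labels to energy.** Let $h(x_1)=e_{\hat y(x_1)}$. Since $n_2\ge n_1$, we can apply $\hat y$ to a uniformly random $n_1$-subset of the patches of $x_2$. This predicts $y$ with error at most $\alpha$, so the Bayes classifier $\hat y_2(x_2)$ does too. Hence
$$\mathcal E(h)\le\mathbb E|e_{\hat y(x_1)}-e_{\hat y_2(x_2)}|^2\le4\alpha.$$
A score vector that misclassifies has squared distance at least $1/2$ from $e_y$. By Jensen's inequality, for every encoder $f$ and matrix $A$,

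$$\zeta(f)\le2\,\mathbb E|e_y-\mathbb Eh-Af(x_1)|^2\le8\alpha+4\|h-\mathbb Eh-Af\|^2. \tag{10}$$

**A maximum principle.** Suppose $\nabla J(f)+\nu(f-f_0)=0$, where $\nu\ge0$ and $|f_0|\le1$. We claim that $|f|\le1$, for any value of $t$.

Let $x$ maximize $|f(x)|$, with value $M$. Since $R$ and $S$ are averaging operators, $|Rf(x)|\le M$ and $|Sf(x)|\le M$. Evaluate the stationarity equation at $x$ and take its inner product with $f(x)$. By (5) and $\Sigma\succeq0$,
$$0\ge-2M^2+2M^4+\nu M(M-1).$$
This forces $M\le1$.

**Part (a).** A local minimizer has zero gradient and positive semidefinite Hessian. The maximum principle with $\nu=0$ gives $|f|\le1$. Apply Proposition A.3 with $\beta=0$, and then (10).

**Part (b).** Call the given encoder $f_0$. It satisfies $J(f_0)\le\inf J+\delta/2$. As in Ekeland's variational principle, we pass to a nearby minimizer of a perturbed objective.

Let $\nu=\Gamma/200$, and let $f$ minimize $J(f)+\frac\nu2\|f-f_0\|^2$. Then
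$$\|f-f_0\|^2\le\delta/\nu,\qquad\nabla J(f)=-\nu(f-f_0),\qquad\nabla^2J(f)\succeq-\nu\,\mathrm{Id}.$$
The maximum principle gives $|f|\le1$. Also $\beta^2\le B\nu\delta\le(\Gamma/400)^2$. Proposition A.3 therefore provides a matrix $A$ with
$$\|h-\mathbb Eh-Af\|^2\le C_0\,\frac{4\alpha+t+B\delta}\Gamma,\qquad\|A(f-f_0)\|^2\le\frac{800B\delta}\Gamma.$$
Combine these by the triangle inequality and apply (10) to $f_0$. ∎

### A.5 Proofs of the corollaries

**Corollary 4.3.** Let $\mu_0,\mu'$ be the laws of $x_1$ under $P_0,P'$, and let $\mathcal E_0$ be the energy under $P_0$. Since $\mathcal E(h)=\min_u\mathbb E(h(x_1)-u(x_2))^2$, we have $\mathcal E\ge(1-\eta)\mathcal E_0$.

Set $V=\lambda\eta\,\mu'/\mu$, so that $\mathbb EV=\lambda\eta$. On a subspace of codimension at most $\lfloor k/2\rfloor$ we have $\mathcal E_0(h)\ge\lambda\,\mathbb E_{\mu_0}h^2$. On that subspace,
$$\langle h,(\Delta+V)h\rangle\ge(1-\eta)\lambda\,\mathbb E_{\mu_0}h^2+\eta\lambda\,\mathbb E_{\mu'}h^2=\lambda\|h\|^2.$$
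Let $s=\min\{1,\alpha/(\lambda\eta)\}$, with $s=1$ if $\eta=0$. Then $sV$ is admissible in (4), and $\Delta+sV\succeq s(\Delta+V)$. Hence $\Gamma\ge s\lambda$, which gives $\alpha/\Gamma\le\alpha/\lambda+\eta$. ∎

**Corollary 4.4.** Views with different masks are different encoder inputs, and the decoder knows the mask. So the loss, minimized over decoders, is an average of one loss per mask, each in its own variables. A local minimizer is a local minimizer of each.

The proof of Theorem 4.2 used the law of the views in two places. Theorem 3.2 needs $m_2$ to be independent of $x_1$, which holds because $m_2$ is now constant. The label step needs a bound on $\mathcal E(h)$, and the two Bayes classifiers give $\mathcal E(h)\le2\alpha_m$. The rest is unchanged. ∎

**Corollary 4.5.** The first loss has minimum $2H(w\mid z,m_2)$ over $g$, so $J$ is unchanged.

The second has minimum $-\langle f,(\mathrm{Id}-\Delta-\Pi)f\rangle$. Take $S=\mathrm{Id}-\Delta$ and $R=\Pi$. These are averaging operators with $\Pi\preceq R\preceq S\preceq\mathrm{Id}$, and they satisfy (5) and Lemma A.2(1, 2). The first two contributions in Step 3 are replaced by exactly $\langle r,(R-S)r\rangle$, which obeys the same upper bound. The rest is unchanged. ∎

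### A.6 Proofs for Section 5

All examples use scalar patches. Let $Th=\mathbb E[h(x_1)\mid\bar x]$. The two views defining the graph are independent given $\bar x$, so

$$0\preceq\mathrm{Id}-\Delta\preceq T^*T. \tag{11}$$

The nonzero eigenvalues of $T^*T$ are those of $TT^*$. The latter is the Markov operator that takes an image to a view $x_1$ and then to a posterior image.

**Proposition 5.1.** Let $y$ be uniform on $\{0,1\}$. Let patch $i$ equal $(1+y)\omega_i$, where the $\omega_i$ are independent uniform signs. Every patch reveals $y$, so $\alpha=0$.

Within each class, $TT^*$ multiplies the character $\prod_{i\in D}\omega_i$ by $\Pr[D\subseteq m_1]$. For nonempty $D$ this is at most $1-\rho$. By (11), $\lambda_3\ge\rho\ge1/2$.

With complementary masks, the hidden pixels have conditional mean zero given $x_1$. Predicting zero therefore attains the least possible reconstruction loss, whatever the encoder.

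Let $f$ map the signs of the first two visible patches bijectively to $\{\pm e_1,\pm e_2\}$. Then $\mathbb Ef=0$ and $\Sigma=\mathrm{Id}/2$, so $f$ minimizes both regularizers among unit-norm encoders. But $\bar f$ is independent of $y$, so $\zeta(f)=1/2$.

Finally, assign to each of the finitely many views a distinct further point of the unit circle. Let the decoder output that view at its point, and zero at $\pm e_1,\pm e_2$. A map on a finite set has a Lipschitz extension, and the assignment is an exact pseudo-inverse. ∎

**Proposition 5.2.** Take two common images with different labels, each of probability $(1-\alpha)/2$. One is identically zero. The other is zero on the first $n_1$ positions and one elsewhere. Add $k$ constant images with values $2,\dots,k+1$, each of probability $\alpha/k$.

The view $x_1$ identifies the image unless $m_1$ consists of the first $n_1$ positions. So Assumption 4.1 holds.

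The graph has exactly $k+1$ components, one of which contains all views of both common images. Thus the singular value $1$ of $\bar A$ has multiplicity $k+1$. By the Eckart–Young theorem, the columns of any optimal $U_1$ lie in this singular space. Hence $f$ is constant on components, the common images receive the same feature, and $\zeta(f)\ge(1-\alpha)/2$.

For DU-MAE, let $P_0$ be uniform on the two common images. Under $P_0$, the operator $T$ has rank at most two, so $\lambda_3=1$ by (11). Apply Corollary 4.3 with $\lambda=1$ and $\eta=\alpha$. ∎

**Proposition 5.3.** Let $M=40(k+1)$ and $a=\min\{1,\alpha/q\}$. For $0\le i\le M$, let image $i$ have value $i$ on the first $\ell$ positions and zero elsewhere. Give image $0$ probability $1-a$, and each other image probability $a/M$.

With probability $q$, the view $x_1$ misses the first $\ell$ positions and carries no information. Otherwise it identifies the image. Hence all eigenvalues of $TT^*$ after the first equal $1-q$, and (11) gives $\lambda_2\ge q$.

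Every labeling satisfies Assumption 4.1, since predicting the label of image $0$ on uninformative views costs at most $qa\le\alpha$.

Now fix a representation in $\mathbb R^k$. Affine halfspaces have VC dimension $k+1$. By the Sauer–Shelah lemma, they realize at most $(40e)^{k+1}$ labelings of images $1,\dots,M$.

Label these images independently and uniformly. By Hoeffding's inequality, a fixed classifier makes at most $M/4$ mistakes with probability at most $e^{-M/8}=e^{-5(k+1)}$. Since $40e<e^5$, some labeling makes every affine classifier err on more than $M/4$ of these images. Each such classifier has error at least $a/4$. Finally, $\Gamma\ge\lambda_2\ge q$ gives the second inequality. ∎
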